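# A SHORT PROOF OF PETCU'S KANTOROVICH THEOREM FOR HÖLDER CONTINUOUS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petcu stated a convergence theorem for Newton's method, with an explicit error estimate, when the derivative is Hölder continuous of exponent $0<p\leqslant 1$ and the Kantorovich quantity is at most $p/(p+1)$. We prove it by one induction on the step lengths, based on the concavity of $t^p$. For $p<1$ the proof gives a smaller ball and a sharper estimate. A separate argument treats her companion theorem of Mysovskii type.

**Key words:** Newton's method, Kantorovich theorem, Hölder condition, error estimate, concavity.

**1. Introduction.** Let $F: D\subset R^n\to R^n$ be Fréchet differentiable on a convex set $D_0\subset D$. Newton's method for the equation

$$F(x)=0 \tag{1}$$

produces the sequence

$$x^{k+1}=x^k-F'(x^k)^{-1}F(x^k),\quad k=0,1,\ldots. \tag{2}$$

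We fix any norm on $R^n$, use the induced norm for matrices, and denote closed balls by $\overline S(x,r)$. Throughout the paper we assume that

$$\|F'(x)-F'(y)\|\leqslant\gamma\|x-y\|^p,\quad \forall x,y\in D_0, \tag{3}$$

where $\gamma>0$ and $0<p\leqslant1$. We also assume that $x^0\in D_0$, that $F'(x^0)$ is nonsingular, and that

$$\|F'(x^0)^{-1}\|\leqslant\beta,\qquad \|F'(x^0)^{-1}F(x^0)\|\leqslant\mu. \tag{4}$$

We abbreviate

$$q=p+1,\qquad \alpha=\beta\gamma\mu^p.$$

Our subject is the main result, Theorem 2, of Petcu (1993).

**Petcu's Theorem.** *Let (3) and (4) hold, with $\alpha\leqslant p/q$ and $\overline S(x^0,(\beta\gamma)^{-1/p})\subset D_0$. Then the sequence (2) is well defined, stays in this ball, and tends to a solution $x^*$ of (1), with*

$$\|x^*-x^k\|\leqslant\frac1p\left(\frac p{\beta\gamma}\right)^{1/p}q^{-k}\left(\frac{q^p\alpha}{p}\right)^{q^k/p},\quad k=0,1,\ldots. \tag{5}$$

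The original argument uses the majorization theory of Ortega and Rheinboldt (1970). It obtains convergence from a simultaneous induction on three inequalities, returns to the majorizing sequence for a new bound on the inverses, and reaches (5) by a second induction. Two auxiliary functions are differentiated with respect to $k$ along the way. One of the inequalities used, $(p/q)^p\leqslant1/2$, fails at $p=1/2$, so that argument also needs repair.

Newton's method under (3) goes back to Vertgeim (1956) and Keller (1970). Restrictions on $\alpha$ that ensure convergence were refined by De Pascale and Zabreiko (1998) and by Cianciaruso and De Pascale (2003, 2006). For $p<1$, convergence is known beyond $\alpha=p/q$, and we claim no new convergence criterion. Hernández (2001) and Ezquerro and Hernández (2002) replace majorizing sequences by systems of scalar recurrences. Simplified proofs for $p=1$ are given by Ferreira and Svaiter (2012) and by Argyros and Ren (2015).

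Our aim is to obtain convergence and the full estimate (5) together, from one induction on one inequality. Comparing the steps with a geometric series is a known device. It occurs in Petcu's paper and, as we recall, in the work of Cianciaruso and De Pascale. The closest antecedent of our key inequality (11) is Petcu's

$$p\,q^{-kp}+(p/q)^{1-p}(1-q^{-k})^p\leqslant1,$$

which she treats by differentiation, after her proof of convergence. What we add is the observation that a sharper inequality is just the concavity of $t^p$ with weights $p/q$ and $1/q$, and that it closes the induction by itself. No majorization lemma, system of recurrences, or separate proof of convergence is then needed.

**2. Main results.** Put $e_k=(q^k-1)/p$. This sequence increases, and

$$e_0=0,\qquad e_k=1+qe_{k-1}.$$

We prove Petcu's theorem in the following stronger form.

**Theorem 1.** *Let (3) and (4) hold, with $\alpha\leqslant p/q$ and $\overline S(x^0,q\mu/p)\subset D_0$. Then the sequence (2) is well defined, stays in this ball, and tends to a solution $x^*$ of (1), with*

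$$\|x^*-x^k\|\leqslant\frac{q\mu}{p}\,q^{-k}(q\alpha)^{e_k},\quad k=0,1,\ldots. \tag{6}$$

*Furthermore, $q\mu/p\leqslant(\beta\gamma)^{-1/p}$ whenever $\alpha\leqslant p/q$, and (6) implies (5).*

**Example.** The bound (5) is the bound (6) with the base $q\alpha$ replaced by $q^p\alpha/p$, as shown below. For $p=1/2$ and $\alpha=1/3$, the base is $1/2$ in (6) and $\sqrt{2/3}$ in (5). For $p=1$, both bounds equal the classical $(\beta\gamma2^k)^{-1}(2\alpha)^{2^k}$.

Petcu's paper also contains a theorem of Mysovskii type, in which the inverses are bounded by hypothesis. We include it for completeness. It plays no part in the proof of Theorem 1.

**Theorem 2.** *Let (3) and (4) hold, and let $F'(x)$ be nonsingular with $\|F'(x)^{-1}\|\leqslant\beta$ for all $x\in D_0$. Suppose that $\alpha<q$ and $\overline S(x^0,r_0)\subset D_0$, where $r_0=\mu\sum_{j\geqslant0}(\alpha/q)^{e_j}$. Then the sequence (2) stays in this ball and tends to a solution $x^*$ of (1). With $c=\beta\gamma/q$,*

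$$\|x^*-x^k\|\leqslant\beta\|F(x^k)\|\leqslant c\,\|x^k-x^{k-1}\|^q,\quad k=1,2,\ldots. \tag{7}$$

In Petcu's estimate, $c$ is multiplied by a series of nonnegative terms whose first term is $1$. Her estimate therefore follows from (7).

**3. Proofs.** If $\mu=0$, then $F(x^0)=0$ and the sequence is constant, so let $\mu>0$. For $x,y\in D_0$, integrating $[F'(x+t(y-x))-F'(x)](y-x)$ over $0\leqslant t\leqslant1$ and using (3) gives the usual remainder bound

$$\|F(y)-F(x)-F'(x)(y-x)\|\leqslant\frac\gamma q\|y-x\|^q. \tag{8}$$

For two consecutive Newton iterates in $D_0$, it reads

$$\|F(x^k)\|\leqslant\frac\gamma q\|x^k-x^{k-1}\|^q. \tag{9}$$

**Proof of Theorem 1.** We show by induction that $x^k\in\overline S(x^0,q\mu/p)$, that $F'(x^k)$ is nonsingular, and that the scaled step $s_k=\|x^{k+1}-x^k\|/\mu$ satisfies

$$q^ks_k\leqslant(q\alpha)^{e_k}. \tag{10}$$

For $k=0$ this is (4). Let $k\geqslant1$, assume the claim for all $j<k$, and put

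$$r=\|x^k-x^0\|/\mu,\qquad u=q^{1-k}.$$

Since $q\alpha\leqslant p\leqslant1$, we have $s_j\leqslant q^{-j}$ for $j<k$. Thus $r\leqslant\sum_{j<k}q^{-j}=(q-u)/p$, and $x^k$ lies in the ball. As $\alpha\leqslant p/q$ and $t^p$ is concave,

$$\alpha r^p+\frac{u^p}{q}\leqslant\frac{p\,r^p+u^p}{p+1}\leqslant\left(\frac{p\,r+u}{p+1}\right)^p\leqslant1. \tag{11}$$

By (3), (4) and (11), every $v\in R^n$ satisfies

$$\beta\|F'(x^k)v\|\geqslant\beta\|F'(x^0)v\|-\beta\gamma(\mu r)^p\|v\|\geqslant(1-\alpha r^p)\|v\|\geqslant\frac{u^p}{q}\|v\|.$$

So $F'(x^k)$ is nonsingular, and $\|F'(x^k)^{-1}\|\leqslant q\beta u^{-p}$. Together with (9), this gives $s_k\leqslant\alpha q^{(k-1)p}s_{k-1}^q$. Hence

$$q^ks_k\leqslant q\alpha\,(q^{k-1}s_{k-1})^q\leqslant(q\alpha)^{1+qe_{k-1}}=(q\alpha)^{e_k},$$

which completes the induction.

From (10) and $q\alpha\leqslant1$ we get

$$\sum_{j\geqslant k}\|x^{j+1}-x^j\|\leqslant\mu(q\alpha)^{e_k}\sum_{j\geqslant k}q^{-j}=\frac{q\mu}{p}\,q^{-k}(q\alpha)^{e_k}.$$

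The iterates therefore converge to a point $x^*$ of the ball, and (6) holds. Letting $k\to\infty$ in (9) gives $F(x^*)=0$.

It remains to compare the constants. Since $\alpha^{1/p}\leqslant\alpha\leqslant p/q$,

$$\frac{q\mu}p=\frac qp\,\alpha^{1/p}(\beta\gamma)^{-1/p}\leqslant(\beta\gamma)^{-1/p}.$$

Since $q^k/p=e_k+1/p$, the right side of (5) equals $(q\mu/p)\,q^{-k}(q^p\alpha/p)^{e_k}$. Finally, $q\leqslant q^p/p$, because Bernoulli's inequality gives

$$p\,q^{1-p}\leqslant p\,(1+p(1-p))\leqslant p(2-p)\leqslant1.$$

Thus (6) implies (5). This proves Theorem 1 and Petcu's theorem. ∎

**Note.** The familiar shortcut of perturbing from $x^{k-1}$ to $x^k$, and losing a fixed factor $(1-\alpha)^{-1}$ each time, does not give (5) for all $p$. At $\alpha=p/q$ it yields $\|F'(x^k)^{-1}\|\leqslant\beta q^k$, and hence $s_k\leqslant q^{-k/p}(q^{1/p}\alpha)^{e_k}$. For $p=0.9$ this base is about $2.04\,\alpha$, whereas (5) requires about $1.98\,\alpha$. Inequality (11) reduces the growth of the bound on the inverses from order $q^k$ to order $q^{kp}$, and gives the base $1.9\,\alpha$.

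**Proof of Theorem 2.** The numbers $m_j=\mu(\alpha/q)^{e_j}$ satisfy $m_0=\mu$ and $m_j=cm_{j-1}^q$. Their sum $r_0$ is finite because $e_j\geqslant j$. By (9), as long as the iterates are in $D_0$,

$$\|x^{j+1}-x^j\|\leqslant\beta\|F(x^j)\|\leqslant c\|x^j-x^{j-1}\|^q.$$

Induction gives $\|x^{j+1}-x^j\|\leqslant m_j$. So the iterates stay in $\overline S(x^0,r_0)$ and converge to a point $x^*$, which solves (1) by (9).

For the first inequality of (7) we use the classical idea of continuation (see Ortega and Rheinboldt, 1970). Fix $k$. For $t\in[0,1]$, let $z^j(t)$, $j\geqslant k$, be the Newton iterates for the map $F(\cdot)-tF(x^k)$, starting from $z^k(t)=x^k$. This map has derivative $F'$, its first step has length at most $(1-t)m_k$, and $\|x^k-x^0\|\leqslant\sum_{j<k}m_j$. The same induction therefore keeps $z^j(t)$ in the ball and gives $\|z^{j+1}(t)-z^j(t)\|\leqslant m_j$. The continuous functions $z^j$ thus converge uniformly to a continuous path $z$, with

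$$F(z(t))=tF(x^k),\qquad z(0)=x^*,\qquad z(1)=x^k.$$

Put $d_i=\|z(i/N)-z((i-1)/N)\|$ for $1\leqslant i\leqslant N$, and $\delta_N=\max_i d_i$. Then $\delta_N\to0$ as $N\to\infty$. By (8) and the bound on the inverses,

$$d_i\leqslant\beta\|F(x^k)\|/N+cd_i^{\,q}.$$

For large $N$, summing over $i$ gives

$$(1-c\delta_N^p)\|x^*-x^k\|\leqslant(1-c\delta_N^p)\sum_{i=1}^N d_i\leqslant\beta\|F(x^k)\|.$$

Letting $N\to\infty$ proves (7). ∎
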